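# Making Online Procurement Truthful under Free Disposal: An Optimal Reduction for Single-Price Sellers, with an Application to Battery-Limited Relays

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cellular provider that recruits mobile devices as relays buys from the same sellers slot after slot, and their batteries tie the slots together. An auction that is truthful in every slot can then fail to be truthful over the horizon. We determine the cost of horizon-wide truthfulness in online procurement when each of $U$ sellers has one private price in $[1,\phi]$ and the buyer may purchase, at full cost, work that it does not use. Let $N=\min\{U,\phi\}$. We convert any deterministic $\alpha$-competitive algorithm, used as a black box, into a universally truthful auction with expected competitive ratio at most $(1+o(1))\,\alpha\ln N/\ln\ln N$. The loss is optimal, including its leading constant. For every fixed $\alpha>1$, some two-slot problem has an $\alpha$-competitive algorithm, while every truthful-in-expectation auction has ratio at least $(\alpha-1-o(1))\ln N/\ln\ln N$. The loss can be polynomial without disposal, without randomization, or with two prices per seller. For device-to-device load balancing with small bids and public energy requirements, we obtain an auction that is truthful in both price and battery capacity. With an exact single-slot solver, it is $O(\log N/\log\log N)$-competitive against an offline optimum whose batteries are smaller by a logarithmic factor. A factor $\Omega(\log U)$ in the batteries is unavoidable.**

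***Index Terms*—Procurement auction design, black-box reduction, competitive analysis, truthfulness, device-to-device load balancing.**

## I. Introduction

In device-to-device load balancing (D2D-LB), a cellular service provider (CSP) relieves a busy cell by paying devices to relay traffic to its neighbors. Hajiesmaili, Deng, Chen, and Li [1] modeled this as an online procurement auction and identified batteries as the main obstacle: energy bought now is unavailable later. Their design runs one auction per slot and marks up the bids of earlier winners. They state a competitive ratio that is linear in the spread of the bids, and their truthfulness theorem concerns the single-slot auction.

**Incentives Across Slots.** A device's bid also changes which batteries remain. By losing an early slot, it may drain a rival and sell more afterwards. Its total sales can thus increase with its price, and no payment rule makes such an allocation truthful [2], [3]. The difficulty arises whenever an online algorithm buys from long-lived sellers. This leads to the question behind [1]: *how much worse must a truthful online auction be than an online algorithm that knows the costs?*

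**Theoretical Challenges and Approaches.** There are three challenges.

First, an arbitrary algorithm need not respond to prices in any regular way. A natural repair is to buy from each seller the most it would have sold at any higher price. This monotone envelope is truthful, but its cost involves different hypothetical runs for different sellers, and the direct bound loses a factor of order $U$. We first inflate every bid at random, raising $c$ to a grid price $b$ with probability about $c/b$. Each relevant hypothetical run then becomes a possible outcome of the real run. It is rarer by a factor $b/c$, but the algorithm values the seller's work $b/c$ times more highly there. These factors cancel, so one application of the competitive guarantee covers all sellers together.

Second, a private battery is a second parameter. We use an algorithm that ignores a battery until it is half empty. The device's sales can then be predicted, within a factor of two, without reading its battery report.

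Third, a lower bound must cover auctions with unlimited computation and deferred payments. We use two batteries to force an early commitment to an estimate of the prices. An efficient truthful auction must then conceal which seller raised its bid, at about $\ln N/\ln\ln N$ price scales at once.

**Summary of Contributions and Paper Organization.** Secs. II–IV give related work, the model, and the problem. Sec. V presents the reduction for single-price sellers under free disposal (Theorem 1). It also applies to offline approximation algorithms. Sec. VI treats D2D-LB with small bids and private batteries (Theorem 2). Sec. VII proves that the loss of the reduction is optimal (Theorem 3) and that its assumptions are needed (Theorem 4). Secs. VIII and IX discuss consequences and conclude. Proofs are in the Appendix.

TABLE I. COMPARISON OF PRIOR-FREE REDUCTIONS

| Reference | Problems | Input algorithm | Loss |
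|---|---|---|---|
| Chawla *et al.* [4] | Offline welfare, general constraints | Arbitrary | Polynomial lower bound |
| Babaioff *et al.* [5] | Offline welfare, downward-closed | Arbitrary | Logarithmic in the value range |
| Lavi and Swamy [7] | Offline packing | LP-relative | None |
| Minooei and Swamy [9] | Offline facility location | Lagrangian-multiplier-preserving | None |
| This work | Online procurement, one price per seller, free disposal | Arbitrary deterministic | $(1+o(1))\ln N/\ln\ln N$, optimal |

## II. Related Work

**Black-Box Reductions.** For single-parameter welfare maximization, polynomial-time reductions must sometimes lose a polynomial factor [4]. A logarithmic loss is achievable for downward-closed problems with binary outcomes [5]; see [11], [12] for further limits in downward-closed environments. There a bidder can always be dropped, whereas in procurement a seller may be indispensable. Nearly lossless reductions need symmetry [6], a special type of approximation guarantee [7]–[9], or Bayesian incentives [10]. We know of no earlier prior-free reduction for procurement that accepts an arbitrary algorithm and has subpolynomial loss, even offline.

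**Arriving Bidders vs. Long-Lived Bidders.** Awerbuch, Azar, and Meyerson [13] give a general online reduction when the bidders are the arriving requests. For bidders who stay throughout, known results concern particular problems, such as scheduling on related machines [14], [15] and matching [16]. The superconstant lower bounds for single-parameter bidders in [16], [17] require payments to be fixed at the time of allocation. Ours allows payments to be computed at the end.

**Borrowed Tools.** Our payments are those of Myerson [2] and Archer and Tardos [3]. Geometric rounding of bids is standard in truthful scheduling [19]. Babaioff, Kleinberg, and Slivkins [18] perturb bids randomly to compute payments for a rule that is already monotone. Our perturbation, a truncated equal-revenue distribution, instead controls the cost of making a rule monotone. Sec. VI adapts the exponential weights of Aspnes *et al.* [20], and Proposition 1 is the argument of Azar, Naor, and Rom [21].

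## III. The Procurement Auction Model

**Devices, plans, and schedules.** There are $U$ devices. Device $u$ has a private price $c_u\in[1,\phi]$ per unit of energy and a battery $C_u\in(0,\infty]$. The bound $\phi$ is public. Batteries are public except in Sec. VI.

In each slot, the CSP sees a finite set of *plans* and must choose one irrevocably. Plan $k$ takes energy $e_u(k)\ge0$ from device $u$ and has a public cost $g(k)\ge0$. The input is fixed in advance, independently of bids and random choices, and the CSP does not know its future slots.

A *schedule* $s$ consists of one plan per slot. Write $L_u(s)$ for its total energy on $u$ and $g(s)$ for its total public cost, and let

$$\mathrm{cost}_c(s)=g(s)+\sum_u c_uL_u(s).$$

A schedule is *feasible* if $L_u(s)\le C_u$ for all $u$ and it satisfies any further public, price-independent constraints. These may link different slots. A *procurement problem* is any class of such inputs, each having a feasible schedule.

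**Bids and free disposal.** Devices bid once, at the start. The auction chooses a feasible schedule $s$ online, buys $Z_u\in[L_u(s),C_u]$ from each device, and pays it $P_u$. The surplus $Z_u-L_u(s)$, called *padding*, is really spent, for example on dummy traffic after the last slot. Device $u$ has utility $P_u-c_uZ_u$.

**Relation to D2D-LB.** In the setting of [1], a plan is a set of winning bids that can cover the slot's demand within the device, user, and base-station limits. We assume that each bid has a public energy requirement, which is charged to the battery when the bid wins and costs $c_u$ per unit. This differs from [1], where every bid has a separate private cost. Theorem 4(iii) shows that a general reduction needs such a restriction.

## IV. The Truthful Procurement Problem

**Definition 1.** *The social cost of an auction is $g(s)+\sum_uc_uZ_u$, padding included. The auction is $R$-competitive if, on every input and under truthful bids, its expected social cost is at most $R$ times the least cost $\mathrm{OPT}$ of a feasible schedule.*

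An online *algorithm* $A$ is given a price vector $p$ and produces a feasible schedule $A(p)$. Its competitive ratio is defined in the same way.

**Definition 2.** *An auction is truthful in expectation if, for every input and all bids of the others, a truthful bid maximizes each bidder's expected total utility. It is universally truthful if this holds for every outcome of its random choices. It is individually rational if truthful utility is never negative.*

Universal truthfulness thus holds even against a device that knows all future slots and all random choices. Our problem is to find the smallest factor by which truthfulness must increase the competitive ratio.

## V. Truthful Auction Design from an Arbitrary Algorithm

### A. Auction Design

Define

$$\Lambda(N)=\min_{r\in\{2,3,\dots\}}\left\{1+\frac{r+1}{r-1}\big(r+\lceil\log_rN\rceil\big)\right\}.\tag{1}$$

Choosing $r=\lceil\ln N/(\ln\ln N)^2\rceil$ shows that $\Lambda(N)\le(1+o(1))\ln N/\ln\ln N$.

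Let $N=\min\{U,\phi\}$, let $r$ attain the minimum in (1), and put $J=\lceil\log_rN\rceil$. We use the price grid

$$\mathcal G=\{\phi,\ \phi/r,\ \phi/r^2,\dots\}\cap[1,\phi].$$

For a bid $c_u$, list the grid points that are at least $c_u$ as $b_0<b_1<\cdots$. Then $c_u\le b_0<rc_u$ and $b_j=r^jb_0$. Call $b_j$ *near* if $j\le J$, and *far* otherwise.

The *inflated bid* $\tilde c_u$ equals each near point $b_j$, $j\ge1$, with probability $(1-1/r)c_u/b_j$. It equals $b_0$ with the remaining probability. It is generated from $c_u$ and an independent uniform random number assigned to $u$.

**Algorithm 1: The Reduction, for an online algorithm $A$**

1. Draw the inflated bids $\tilde c$.
2. In each slot, carry out the plan chosen by $A(\tilde c)$.
3. For every $u$ and $b\in\mathcal G$, simulate $A(b,\tilde c_{-u})$ on the same input. Let $L_u[b]$ be its final load on $u$.
4. For $x\in[1,\phi]$, set $Q_u(x)=\max\{L_u[b]:b\in\mathcal G,\ b\ge x\}$.
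5. Buy $Z_u=\min\{C_u,Q_u(c_u)\}$ and pay $\Pi_u(Z_u)$, where

$$\Pi_u(z)=z+\int_1^\phi\min\{z,Q_u(x)\}\,dx.\tag{2}$$

The algorithm runs at most $U(1+\log_2\phi)$ distinct copies of $A$. Since $Q_u$ is a step function, (2) is a finite sum.

### B. Competitive Ratio Analysis

The first lemma says that inflation reaches every near point often enough, at a small expected cost.

**Lemma 1.** *Every near point $b$ satisfies $b\Pr[\tilde c_u=b]\ge(1-1/r)c_u$. Moreover, $\mathbb E[\tilde c_u]\le(r+J)c_u$.*

The next lemma bounds the cost of the envelope

$$\bar L_u=\max\{L_u[b]:b\in\mathcal G,\ b\ge c_u\}.$$

**Lemma 2.** *Fix an input and a schedule $s^*$. Suppose that $A$ is deterministic and $\mathrm{cost}_p(A(p))\le\alpha\,\mathrm{cost}_p(s^*)$ for all $p\in[1,\phi]^U$. Then*

$$\mathbb E\Big[g(A(\tilde c))+\sum_uc_u\bar L_u\Big]\le\alpha\Lambda(N)\,\mathrm{cost}_c(s^*).$$

### C. Truthfulness Analysis

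We state the standard payment argument in a form that also covers private batteries.

**Lemma 3.** *If $Q_u$ is nonnegative and nonincreasing, then $z=\min\{C_u,Q_u(c_u)\}$ maximizes $\Pi_u(z)-c_uz$ over $0\le z\le C_u$, and the maximum is nonnegative.*

**Theorem 1.** *Let $A$ be a deterministic $\alpha$-competitive algorithm for a procurement problem with one private price per device and free disposal. Then Algorithm 1 is feasible, universally truthful, individually rational, and $\alpha\Lambda(N)$-competitive, where $N=\min\{U,\phi\}$. For randomized $A$, the same holds with $\phi$ in place of $N$ throughout.*

## VI. The Online Auction Design with Private Batteries

We now return to D2D-LB. Public costs are zero, and batteries are the only link between slots. The plan sets may have any combinatorial structure. We make three assumptions.

- **Private batteries.** Each device reports both $c_u\in[1,\phi]$ and $C_u\in[1,\kappa]$, where $\kappa$ is public. A device asked to exceed its true battery has utility $-\infty$.
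- **Small bids.** Every plan takes at most $1/\gamma$ energy from each device, where $\gamma=2\log_2(8U^2\phi\kappa)$.
- **Single-slot solver.** Given a slot and positive weights on the devices, a deterministic solver returns a plan whose weighted energy is within a factor $\rho\ge1$ of the minimum. It need not be monotone.

Put $\beta=2\rho\gamma$. Let $\mathrm{OPT}_\beta$ be the least cost of a schedule with $L_u\le C_u/\beta$ for all $u$.

**Algorithm 2: The Online Algorithm, for prices $p$ and batteries $C$**

Set $\delta=1/(8U)$. In each slot:

1. Let $\ell_u$ be the fraction of $C_u$ used so far, and let $\Phi_u=\delta\,2^{\gamma(\ell_u-1/2)^+}$.
2. Set $\lambda_u=0$ if $\ell_u<1/2$, and $\lambda_u=\gamma\Phi_u/C_u$ otherwise.
3. Call the solver with weights $p_u+\lambda_u$.
4. If its plan would overdraw a battery, stop permanently. Otherwise carry it out.

**Lemma 4.** *If a schedule $s^*$ has $L_u(s^*)\le C_u/\beta$ for all $u$, then for every $p\in[1,\phi]^U$, Algorithm 2 serves every slot at total cost at most $2\rho\,\mathrm{cost}_p(s^*)$.*

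The *$u$-blind* version of Algorithm 2 keeps $\lambda_u=0$ and never checks the battery of $u$. It therefore never reads $C_u$. At prices $(b,\tilde c_{-u})$, let $D_u[b]$ be its final load on $u$, and let $L_u[b]$ be that of the ordinary version.

**Lemma 5.** *On every input, $\min\{C_u,2D_u[b]\}=\min\{C_u,2L_u[b]\}$.*

The *battery auction* is Algorithm 1 applied to Algorithm 2 with the reported batteries, and with Line 4 of Algorithm 1 replaced by

$$Q_u(x)=2\max\{D_u[b]:b\in\mathcal G,\ b\ge x\}.\tag{3}$$

**Theorem 2.** *Under the three assumptions above and free disposal, the battery auction is universally truthful in price and battery jointly, is individually rational, and never exceeds a reported battery. Suppose that reports are truthful and some schedule uses at most $C_u/\beta$ from every $u$. Then the auction serves every slot, and its expected social cost is at most $4\rho\Lambda(N)\,\mathrm{OPT}_\beta$.*

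Neither factor depends on the number of slots. For constant $\rho$ and $\phi\kappa\le U^{O(1)}$, we have $\beta=O(\log U)$. This order is necessary even without incentives.

**Proposition 1.** *Suppose that an online algorithm, possibly randomized, always serves every slot whenever some schedule uses at most $C_u/\beta'$ from every $u$. Then $\beta'\ge\frac12\lfloor\log_2U\rfloor$, even if bids are arbitrarily small.*

## VII. Lower Bounds

### A. A Two-Slot Problem

Fix $\alpha>1$, and put $\varepsilon=1/U$ and $a=(\alpha-1)/(1+\varepsilon)$. Problem $\mathsf{Lock}_\alpha$ has $n=U-2$ *workers* with unlimited batteries and two *locks* with battery $\varepsilon$ each. Public costs are zero.

Let $\mathcal W$ be the finite set of vectors in $[1,\phi]^n$ whose entries are integer powers of $1+\varepsilon$. Fix an injection $h:\mathcal W\to[0,\varepsilon]$. For a set $X$ of workers, write $w(X)=\sum_{v\in X}w_v$. Each slot has one plan for each $w\in\mathcal W$.

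*Slot 1* is the same in all inputs. Plan $w$ takes $h(w)$ from the first lock, $\varepsilon-h(w)$ from the second, and nothing from the workers.

*Slot 2* is specified by a nonempty set $X$ of workers and vectors $y(w)\in\mathbb R^n_{\ge0}$ satisfying

$$w\cdot y(w)\le a\,w(X)\qquad\text{for all }w\in\mathcal W.\tag{4}$$

Plan $w$ takes $\varepsilon-h(w)$ from the first lock, $h(w)$ from the second, and $\mathbf 1_X+y(w)$ from the workers.

The two lock batteries force both slots to use the same $w$. The CSP thus commits to a price estimate $w$, and later incurs an overhead that is small when valued at that estimate.

**Lemma 6.** *Choosing $w$ by rounding each worker's price down to a power of $1+\varepsilon$ is $\alpha$-competitive.*

### B. Optimality of the Reduction

From now on, fix the prices of the locks at 1. Given an auction and worker bids $c$, let $\mu_c$ be the distribution of its commitment $w$. This distribution cannot depend on slot 2. Define

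$$m_c(w)=\min_v w_v/c_v.$$

A competitive auction must choose $w$ roughly proportional to $c$.

**Lemma 7.** *For an $R$-competitive auction, every $c$, and every worker $u$,*

$$\mathbb E_{w\sim\mu_c}\left[\frac{w_u}{c_u\,m_c(w)}\right]\le\frac{(\alpha+1)R}{a}.$$

**Theorem 3.** *Fix $\alpha>1$. As $N=\min\{U,\phi\}\to\infty$, every truthful-in-expectation auction for $\mathsf{Lock}_\alpha$ has competitive ratio at least*

$$(\alpha-1-o(1))\frac{\ln N}{\ln\ln N}.$$

*This holds with unlimited computation, and with padding and payments chosen after the last slot.*

Since $(\alpha-1)/\alpha$ can be arbitrarily close to 1, no reduction valid for all $\alpha$ improves the leading constant of Theorem 1.

### C. Necessity of the Assumptions

**Theorem 4.** *Let $U\ge5$. Problem $\mathsf{Lock}_2$ has a deterministic 2-competitive algorithm. A truthful-in-expectation auction for it has ratio*

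1. *(i) at least $\phi/4$, if it never pads;*
2. *(ii) $\Omega(\min\{\phi,\sqrt U\})$, if it is deterministic;*
3. *(iii) $\Omega(\sqrt{U/\log U})$, if $\phi\ge4U^6$ and a bidder may own two devices with separate private prices.*

## VIII. Discussion

### A. Other Procurement Problems

Theorem 1 uses nothing specific to wireless networks. In online set cover [22] or network design, take each set or edge to be a seller with load 0 or 1. Padding then means buying some extra sets or edges.

Taking a single slot gives an offline result. Consider any problem of buying a cheapest member of an upward-closed family of subsets of $U$ sellers. Every deterministic polynomial-time $\alpha$-approximation algorithm yields a universally truthful auction with expected ratio at most $(1+o(1))\alpha\ln U/\ln\ln U$. Its running time is polynomial in the input size and $\log\phi$. We do not claim that this offline factor is optimal.

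### B. Scope of the Guarantees

Theorem 2 is not a better bound in the exact model of [1]. It uses one price per device, public availability and energy requirements, padding, and a benchmark with smaller batteries. In return, it gives truthfulness over the whole horizon, allows private batteries, and has a cost ratio sublogarithmic in the price spread. Padding wastes real energy, and all our cost and battery bounds include that waste.

Theorem 3 concerns a constructed problem. It shows that the general reduction is optimal, but it does not show that the cost factor in Theorem 2 is necessary.

## IX. Conclusions

For single-price sellers under free disposal, the worst-case factor separating truthful online auctions from deterministic online algorithms is $(1+o(1))\ln N/\ln\ln N$. Random inflation followed by a monotone envelope attains it, and the method extends to private batteries when bids are small. It remains open whether, in the setting of Sec. VI, a truthful auction can achieve a constant cost ratio with a polylogarithmic battery factor.

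## References

[1] M. H. Hajiesmaili, L. Deng, M. Chen, and Z. Li. Incentivizing device-to-device load balancing for cellular networks: An online auction design. *IEEE Journal on Selected Areas in Communications*, 2017.

[2] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

[3] A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. In *Proc. of IEEE FOCS*, 2001.

[4] S. Chawla, N. Immorlica, and B. Lucier. On the impossibility of black-box transformations in mechanism design. arXiv:1109.2067.

[5] M. Babaioff, R. Lavi, and E. Pavlov. Single-value combinatorial auctions and algorithmic implementation in undominated strategies. *Journal of the ACM*, 56(1), 2009.

[6] Z. Huang, L. Wang, and Y. Zhou. Black-box reductions in mechanism design. In *Proc. of APPROX*, 2011.

[7] R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM*, 58(6), 2011.

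[8] S. Dughmi and T. Roughgarden. Black-box randomized reductions in algorithmic mechanism design. In *Proc. of IEEE FOCS*, 2010.

[9] H. Minooei and C. Swamy. Truthful mechanism design for multidimensional covering problems. arXiv:1211.3201.

[10] J. D. Hartline and B. Lucier. Bayesian algorithmic mechanism design. In *Proc. of ACM STOC*, 2010.

[11] W. Suksompong. On black-box transformations in downward-closed environments. arXiv:1707.00230.

[12] K. Banihashem, M. T. Hajiaghayi, and B. Lucier. Query lower bounds for black-box dominant-strategy truthful reductions. arXiv:2612.35189.

[13] B. Awerbuch, Y. Azar, and A. Meyerson. Reducing truth-telling online mechanisms to online optimization. In *Proc. of ACM STOC*, 2003.

[14] V. Auletta, R. De Prisco, P. Penna, and G. Persiano. On designing truthful mechanisms for online scheduling. In *Proc. of SIROCCO*, 2005.

[15] W. Wang, C. Xu, and Y. Zhang. Online selfish load balancing. arXiv:2412.20711.

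[16] M. Feldman, F. Fusco, S. Leonardi, S. Mauras, and R. Reiffenhäuser. Truthful matching with online items and offline agents. arXiv:2211.02004.

[17] M. Babaioff, L. Blumrosen, and A. Roth. Auctions with online supply. arXiv:0905.3429.

[18] M. Babaioff, R. D. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. arXiv:1004.3630.

[19] N. Andelman, Y. Azar, and M. Sorani. Truthful approximation mechanisms for scheduling selfish related machines. In *Proc. of STACS*, 2005.

[20] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3), 1997.

[21] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 18(2), 1995.

[22] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2), 2009.

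## Appendix

### A. Proof of Lemma 1

*Proof.* Since $c_u/b_j\le r^{-j}$, the points $b_j$ with $j\ge1$ have total probability at most $(1-1/r)\sum_{j\ge1}r^{-j}=1/r$. Hence $b_0\ge c_u$ has probability at least $1-1/r$. This proves the first claim for $b_0$, and for the other near points it holds by definition. In the expectation, $b_0$ contributes at most $rc_u$, and each of the at most $J$ other near points contributes at most $c_u$. □

### B. Proof of Lemma 2

*Proof.* Write $S=\mathrm{cost}_c(s^*)$ and $\tilde S=\mathrm{cost}_{\tilde c}(s^*)$. Lemma 1 gives $\mathbb E[\tilde S]\le(r+J)S$. Taking an empty maximum to be zero, we have

$$\bar L_u\le\sum_{b\text{ near}}L_u[b]+\max_{b\text{ far}}L_u[b].$$

*Near points.* For fixed $b$, the variable $L_u[b]$ is independent of $\tilde c_u$. It equals $L_u(A(\tilde c))$ when $\tilde c_u=b$. By Lemma 1,

$$\mathbb E\big[\tilde c_uL_u(A(\tilde c))\big]=\sum_{b\text{ near}}b\Pr[\tilde c_u=b]\,\mathbb E\,L_u[b]\ \ge\ \frac{r-1}{r}\,c_u\sum_{b\text{ near}}\mathbb E\,L_u[b].$$

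Summing over $u$ and adding the public cost yields

$$\mathbb E\Big[g(A(\tilde c))+\sum_uc_u\sum_{b\text{ near}}L_u[b]\Big]\le\frac r{r-1}\,\mathbb E\big[\mathrm{cost}_{\tilde c}(A(\tilde c))\big]\le\frac{\alpha r}{r-1}\,\mathbb E[\tilde S].\tag{5}$$

*Far points.* A far point satisfies $b\ge r^{J+1}c_u\ge rNc_u$. If one exists, then $\phi>N$, so $N=U$. The guarantee at prices $(b,\tilde c_{-u})$ gives

$$bL_u[b]\le\alpha\big(\tilde S+bL_u(s^*)\big).$$

Multiply by $c_u/b\le1/(rU)$, maximize over far $b$, and sum over $u$:

$$\sum_uc_u\max_{b\text{ far}}L_u[b]\le\frac\alpha r\tilde S+\alpha S.\tag{6}$$

By (5) and (6), the expectation in the lemma is at most

$$\alpha S\Big[1+\Big(\frac r{r-1}+\frac1r\Big)(r+J)\Big]\le\alpha\Lambda(N)S.\qquad\square$$

### C. Proof of Lemma 3

*Proof.* By (2), every $z\in[0,C_u]$ satisfies

$$\Pi_u(z)-c_uz=\int_{c_u}^\phi\min\{z,Q_u(x)\}\,dx-\int_1^{c_u}\big(z-Q_u(x)\big)^+dx\le\int_{c_u}^\phi\min\{C_u,Q_u(x)\}\,dx.$$

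Take $z=\min\{C_u,Q_u(c_u)\}$. For $x\le c_u$ we have $z\le Q_u(x)$. For $x\ge c_u$ we have $\min\{z,Q_u(x)\}=\min\{C_u,Q_u(x)\}$. Thus this $z$ attains the upper bound, which is nonnegative. □

### D. Proof of Theorem 1

*Proof.* Every copy of $A$ is feasible, so $\bar L_u\le C_u$ and $Z_u=\bar L_u$. Since $\tilde c_u\in\mathcal G$ and $\tilde c_u\ge c_u$, we also have $Z_u\ge L_u(A(\tilde c))$. Hence the auction is feasible.

Fix the input, the random numbers, and the other bids. The function $Q_u$ is nonincreasing and does not depend on the bid of $u$. That bid therefore only selects a quantity under the fixed payment rule $\Pi_u$. Lemma 3 gives universal truthfulness and individual rationality.

Let $s^*$ be optimal at $c$. It is feasible at every price vector, so Lemma 2 applies and gives the ratio.

For randomized $A$, give all copies the same random seed, independent of the inflation, and choose $r$ and $J$ with $\phi$ in place of $N$. There are then no far points. The derivation of (5) needs the guarantee of $A$ only in expectation. The other arguments hold for each seed. □

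### E. Proof of Lemma 4

*Proof.* Run the algorithm without the stopping rule. Let $s$ be its schedule, and let $e_u^t$ and $\lambda_u^t$ be the energy and surcharge of $u$ in slot $t$. In that slot, $\ell_u$ grows by $e_u^t/C_u\le1/\gamma$.

If the slot starts with $\ell_u<1/2$, it ends with $\Phi_u\le2\delta$. Otherwise, since $2^x-1\le x$ on $[0,1]$, the potential $\Phi_u$ grows by at most $\lambda_u^te_u^t$. From now on, let $\Phi_u$ denote the final value. Then

$$\Phi_u\le2\delta+\sum_t\lambda_u^te_u^t,\qquad\lambda_u^t\le\gamma\Phi_u/C_u.$$

Compare the solver's plan with the plan of $s^*$ in each slot, and sum:

$$\mathrm{cost}_p(s)+\sum_{u,t}\lambda_u^te_u^t\le\rho\,\mathrm{cost}_p(s^*)+\frac{\rho\gamma}{\beta}\sum_u\Phi_u.$$

Since $\rho\gamma/\beta=1/2$ and $2U\delta=1/4$,

$$\mathrm{cost}_p(s)+\frac12\sum_u\Phi_u\le\rho\,\mathrm{cost}_p(s^*)+\frac14.\tag{7}$$

If no surcharge is ever positive, the solver directly gives $\mathrm{cost}_p(s)\le\rho\,\mathrm{cost}_p(s^*)$. Otherwise some device has spent half its battery, so $\mathrm{cost}_p(s)\ge1/2$. Then (7) gives $\mathrm{cost}_p(s)\le2\rho\,\mathrm{cost}_p(s^*)$.

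Finally, $\mathrm{cost}_p(s^*)\le U\phi\kappa/\beta$ and $\gamma\ge6$. By (7),

$$\Phi_u\le\frac{U\phi\kappa}{\gamma}+\frac12\le U\phi\kappa=\delta\,2^{\gamma/2}.$$

Thus $\ell_u\le1$ at the end, and the stopping rule is never triggered. □

### F. Proof of Lemma 5

*Proof.* Suppose the two runs agree so far and a slot starts with $\ell_u<1/2$. They use the same weights and obtain the same plan. The battery check on $u$ passes because $1/2+1/\gamma\le1$, and the other checks are identical. So the runs agree in this slot too. Consequently, either they agree throughout, or both give $u$ a load of at least $C_u/2$. The identity holds in either case. □

### G. Proof of Theorem 2

*Proof.* The function (3) is nonincreasing and depends on neither component of the report of $u$. By Lemma 3, a truthful report obtains the best quantity among all those within the true battery, with nonnegative utility. This proves truthfulness and individual rationality on every input.

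Lemma 5 gives $Z_u=\min\{C_u,2\bar L_u\}$. The real load on $u$ is at most $\bar L_u$, and the stopping rule keeps it at most $C_u$. Hence $Z_u$ covers the real load and respects the reported battery.

Let $s^*$ attain $\mathrm{OPT}_\beta$. By Lemma 4, every slot is served and Lemma 2 applies with $\alpha=2\rho$. Since $Z_u\le2\bar L_u$, the expected social cost is at most $4\rho\Lambda(N)\,\mathrm{OPT}_\beta$. □

### H. Proof of Proposition 1

*Proof.* Let $d=\lfloor\log_2U\rfloor$, and start with $2^d$ active devices, each with battery 1. Each slot requires energy $1/(q\beta')$ from any one active device, where $q$ is a large integer.

There are $d$ phases. A phase with $k$ active devices has total demand $k/(2\beta')$. After it, the half with the smaller expected loads becomes inactive.

Offline, each phase can be assigned evenly to the devices that then become inactive, giving each a load of $1/\beta'$. Online, the mean expected load of the active devices grows by at least $1/(2\beta')$ per phase. Hence $d/(2\beta')\le1$. □

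### I. Proof of Lemma 6

*Proof.* Every feasible schedule exhausts both locks and costs at least $c(X)$ on the workers. The rounded vector satisfies $w\le c\le(1+\varepsilon)w$. By (4),

$$c\cdot y(w)\le(1+\varepsilon)a\,w(X)\le(\alpha-1)c(X).\qquad\square$$

In particular, when the locks have price 1,

$$\mathrm{OPT}\le2\varepsilon+\alpha\,c(X)\le(\alpha+1)c(X).\tag{8}$$

### J. Proof of Lemma 7

*Proof.* Take $X=\{u\}$. For each $w$, choose a worker $v$ attaining $m_c(w)$. Let $y_v(w)=aw_u/w_v$, with all other entries zero. Then (4) holds, and $c\cdot y(w)=aw_u/m_c(w)$. By (8), the expectation of this quantity is at most $R(\alpha+1)c_u$. □

### K. Proof of Theorem 3

*Proof.* Let $R$ be the ratio. We may assume $R\le\alpha\ln N/\ln\ln N$. Put

$$K=\ln N,\qquad H=\left\lfloor\frac{\ln N}{\ln\ln N}\right\rfloor-2.$$

Then $K^{H+2}\le N$. For large $N$, also $H\ge1$, $K\ge2$, and $n-H\ge U/2$. We use one consequence of truthfulness [2], [3]: on a fixed input and with the other bids fixed, $\mathbb E[Z_u]$ is nonincreasing in the bid of $u$.

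*Step 1: The inputs.* A *full profile* gives price $K^j$ to worker $u_j$ for $j=1,\dots,H$, where these workers are distinct, and gives price 1 to all others. Lowering the price of $u_j$ to 1 produces a *$j$-reduced profile*.

For a $j$-reduced profile $c$, define slot 2 as follows. Let $X$ be the set of its $n-H+1$ workers of price 1, and put

$$S(w)=\{v\in X:\ K^j\le w_v/m_c(w)<K^{j+1}\}.$$

Set $y_v(w)=a\,w(X)/w(S(w))$ for $v\in S(w)$, and $y_v(w)=0$ otherwise. This satisfies (4). The input depends only on $c$, and not on which worker's price was lowered.

If $w$ is the rounding of $c$ from Lemma 6, then $w_v/m_c(w)\le1+\varepsilon<K$ for all $v\in X$. So $S(w)$ is empty, and $\mathrm{OPT}=|X|+2\varepsilon$.

*Step 2: Monotonicity.* Keep this input fixed. If a worker $u\in X$ raises its bid to $K^j$, the bids form a full profile $c'$. Hence the expected purchase from $u$ at $c$ is at least $\mathbb E_{w\sim\mu_{c'}}[y_u(w)]$. Summing over $u\in X$ and dividing by $|X|$ gives

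$$(1+2\varepsilon)R\ \ge\ \frac1{|X|}\sum_{u\in X}\mathbb E_{w\sim\mu_{(K^j,c_{-u})}}[y_u(w)].$$

Average this over uniform $j$ and a uniform $j$-reduced profile. The resulting full profile $c'$ is uniform and independent of $j$. Therefore

$$(1+2\varepsilon)R\ \ge\ \frac1H\,\mathbb E_{c'}\,\mathbb E_{w\sim\mu_{c'}}\sum_{j=1}^HY_j,\tag{9}$$

where $Y_j=y_{u_j}(w)$ in the input defined by the $j$-reduction of $c'$. Let $S_j$ be the set $S(w)$ of that input.

*Step 3: Most scales are good.* Fix $c'$, and write $m=m_{c'}(w)$. Call $j$ *good* if $w_{u_j}<K^{j+1}m$ and $u_j$ is not the unique worker attaining $m$. Let $I$ be the set of good indices. The second condition excludes at most one index. Lemma 7 and Markov's inequality give

$$\mathbb E|I|\ge H\Big(1-\frac{(\alpha+1)R}{aK}\Big)-1=(1-o(1))H.\tag{10}$$

*Step 4: The scales share one budget.* Let $B$ be the set of workers of price 1 in $c'$. For good $j$, lowering the price of $u_j$ leaves the minimum $m$ unchanged, because another worker attains it. Also, $w_{u_j}\ge K^jm$. Thus

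$$u_j\in S_j\subseteq B\cup\{u_j\}.$$

The sets $S_j$, $j\in I$, are disjoint, since they lie in disjoint ranges of $w_v/m$. Moreover, $w(B)\ge(n-H)m\ge Um/2$ and $K^{H+1}\le U/K$. Consequently,

$$\sum_{j\in I}w(S_j)\le w(B)+2K^{H+1}m\le(1+4/K)\,w(B).$$

By the Cauchy–Schwarz inequality,

$$\sum_{j=1}^HY_j\ \ge\ \sum_{j\in I}\frac{a\,w(B)}{w(S_j)}\ \ge\ \frac{a|I|^2}{1+4/K}.$$

Substitute this into (9), and use $\mathbb E|I|^2\ge(\mathbb E|I|)^2$ and (10). We obtain $R\ge(1-o(1))aH$, as claimed. □

### L. Proof of Theorem 4

*Proof.* The algorithm is that of Lemma 6. Let $R$ be the ratio of the auction, and put $\xi_v=w_v/(c_vm_c(w))\ge1$. Since $\alpha=2$ and $a\ge3/4$, Lemma 7 gives $\mathbb E[\xi_v]\le4R$. By (8), $\mathrm{OPT}\le3c(X)$.

*(i)* Fix $w^0\in\mathcal W$ and a worker $u$. Let $X$ contain all workers, let $y_u(w^0)=a$, and let every other value of $y$ be zero. Without padding, $\mathbb E[Z_u]=1+a\mu_c(w^0)$. Thus each probability $\mu_c(w^0)$ is nonincreasing in $c_u$. These probabilities sum to 1, so $\mu_c$ does not depend on the workers' bids at all.

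Taking $c_u=1$ and $c_v=\phi$ gives $\phi\,\mathbb E[w_u/w_v]\le4R$. Exchanging the two workers gives $\phi\,\mathbb E[w_v/w_u]\le4R$. Adding these yields $2\phi\le8R$.

*(ii)* Assume $b=5R\le\phi$, since otherwise we are done. Let $w^{uv}=w^{vu}$ be the commitment when $u$ and $v$ bid $b$ and all others bid 1. Every $\xi$ lies in $[1,4R]$, so the entries of $w^{uv}$ at $u$ and $v$ exceed all its other entries.

Now let only $v$ bid $b$, and take $X=\{v\}$. For each $w$, let $y(w)$ put $aw_v/w_u$ on a worker $u\ne v$ with the largest $w_u$, and zero elsewhere. Applying monotonicity to each $u\ne v$ gives

$$3bR\ge a\sum_{u\ne v}w^{uv}_v/w^{uv}_u.$$

Average over $v$ and use $x+1/x\ge2$. This gives $15R^2\ge a(n-1)$.

*(iii)* Assume $R\le\sqrt U/16$, since otherwise we are done. Reserve one worker, called 0, and give two workers each to $\lfloor(n-1)/2\rfloor$ bidders. Worker 0 and any leftover worker have price 1. Let $M$ be a power of two in $(U^3,2U^3]$, so that $M^2\le\phi$. Define a set of $2\log_2M$ price pairs:

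$$\Theta=\{(2^k,1):M\le2^k<M^2\}\ \cup\ \{(M^2,2^k):1\le2^k<M\}.$$

Every $\theta\in\Theta$ has $\theta_1/\theta_2\ge M$.

Use the following input. Take $X=\{0\}$. For each $w$, select a bidder $i$ minimizing $w_{i,1}/w_{i,2}$, and put overhead $aw_0/w_{i,2}$ on its second device only.

Fix a bidder $i$, and fix the reports of the other two-device bidders in $\Theta$. Let $z(\theta)\in\mathbb R_{\ge0}^2$ and $V(\theta)$ be the expected sales and expected utility of $i$ when it truthfully reports $\theta$.

Suppose $i$ reports $(M,M)$. By Markov's inequality, with probability at least $1/2$ we have $\xi_{i,2}\le16R$ and $\xi_v\le16RU$ for every worker $v$. In that event, $w_{i,1}/w_{i,2}\le16RU$, while every other bidder's ratio is at least $M/(16RU)>16RU$. So $i$ is selected, and its overhead is at least $a/(16RM)$. Hence

$$z_2(M,M)\ge\frac{a}{32RM}.\tag{11}$$

Truthfulness gives $V(\theta)-V(\theta')\le(\theta'-\theta)\cdot z(\theta)$ for all $\theta,\theta'$. In particular,

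$$V(M,1)-V(M,M)\ge(M-1)z_2(M,M),\qquad V(M,M)\ge V(M^2,M).$$

Walk from $(M,1)$ to $(M^2,1)$ and then to $(M^2,M)$, doubling one coordinate at each step. The steps start exactly at the points of $\Theta$, and the step from $\theta$ lowers $V$ by at most $\theta\cdot z(\theta)$. Together with (11), this gives

$$\sum_{\theta\in\Theta}\theta\cdot z(\theta)\ \ge\ V(M,1)-V(M^2,M)\ \ge\ \frac a{64R}.$$

Finally, draw the types of all two-device bidders independently and uniformly from $\Theta$. Each such bidder contributes at least $a/(64R|\Theta|)$ to the expected social cost, while $\mathrm{OPT}\le3$ for every draw. Therefore

$$3R\ \ge\ \Big\lfloor\frac{n-1}2\Big\rfloor\frac{a}{64R\,|\Theta|}.$$

Since $|\Theta|=O(\log U)$, we conclude that $R=\Omega(\sqrt{U/\log U})$. □
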